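# Attacking Federated Learning with an Inaccurate Simulator: A Short Proof of the Performance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Sun, and Zheng bound the performance lost by a federated learning attack whose policy is optimized for an inaccurate data distribution. We give a short, self-contained proof of their theorem, with the stated constants and for every learning rate. Adding the loss to the simulator's value function removes the rewards from the Bellman equation. One telescoping identity and one Lipschitz estimate then finish the proof. The argument avoids an incorrect contraction estimate in the original analysis. It also gives a sharper bound, which is independent of the attack horizon for small learning rates.

## 1 Introduction

In the framework of Li, Sun, and Zheng [5], malicious workers estimate the data distribution of the benign workers, build a simulator from the estimate, and optimize an attack policy in that simulator. Theorem 1 of [5] states that the return lost in the real system is at most linear in the Wasserstein error of the estimate. Its proof uses six lemmas. They cover Lipschitz model classes, distances between transition kernels, the regularity of rewards and $Q$-functions, and a hybrid argument that is run once for each of two optimal policies.

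We work instead with the largest expected *final loss* that the attackers can reach in the simulator. This quantity obeys a recursion with no reward term, so its Lipschitz constant is simply multiplied by a fixed factor at each step. Following it along a real trajectory bounds every policy from above and the simulator's optimal policy from below. No estimate on the true value function, the one-step rewards, or the transition kernels is needed.

## 2 Discussion on Earlier Model-Error Bounds

The closest work is [5], which builds on the telescoping argument of [6, 11] and the Lipschitz analysis of [1]. We know of no other published proof of its theorem. An earlier total-variation bound for online data poisoning appears in [12].

For general Markov decision processes (MDPs), sensitivity to the transition law is studied in [7] and Lipschitz value functions in [4]. Performance bounds that need regularity of only the approximate value function are given in [2, 10], and misspecified noise distributions are treated in [13]. Our Lemma 1 is a bound of this kind, proved directly by the telescoping idea of [6, 11]. The shift of the value function is an instance of potential-based reward shaping [8]. The Lipschitz estimate for a gradient step is classical [9] and underlies the stability analysis of [3].

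These techniques are therefore not new. Our contribution is to apply the shift before estimating anything. This shortens the proof, and it recovers the constants of [5], which a direct repair of the original argument does not (Section 4). None of the cited results is used as a black box.

## 3 Proof of Theorem 1

### 3.1 Preliminaries

We recall the setting of [5]. There are $K$ workers. The first $K-M$ are benign and the other $M$ are coordinated attackers. Let $\epsilon=(K-M)/K$. Worker $k$ has an empirical distribution $\widehat P_k$ on a Euclidean data domain $Z$. The simulator replaces each benign $\widehat P_k$ by an estimate $\widetilde P$ and keeps the attackers' distributions. All norms are Euclidean.

**Definition 1.** (Wasserstein distance) $W(P,Q)$ is the infimum of $\mathbb E\|z-\tilde z\|$ over all couplings of $z\sim P$ and $\tilde z\sim Q$.

**Assumption 1.** Every benign worker $k$ satisfies $W(\widehat P_k,\widetilde P)\le\delta$.

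**Assumption 2.** The loss $\ell:S\times Z\to\mathbb R$ has the following properties:

1. $\ell$ is $L$-Lipschitz in $(s,z)$;
2. $\nabla_s\ell(s,\cdot)$ is $L_z$-Lipschitz for each $s$;
3. $\ell(\cdot,z)$ is twice continuously differentiable, $\alpha$-strongly convex, and $\beta$-smooth for each $z$, where $0<\alpha\le\beta$.

**Assumption 3.** In every epoch the server averages the updates of all $K$ workers with equal weights. Each benign worker computes its gradient on one fresh, independent sample from its distribution.

The state $s\in S$ is the global model, and the action $a\in A$ is the sum of the attackers' updates. Given the benign samples $z=(z_1,\dots,z_{K-M})$ and the learning rate $\eta>0$, the next state is

$$f_z(s,a)=s-\frac{\eta}{K}\Big[\sum_{k=1}^{K-M}\nabla_s\ell(s,z_k)+a\Big].$$

As is implicit in [5], $S\subseteq\mathbb R^d$ is convex with nonempty interior, and the updates stay in $S$. The proof also applies if the server enforces this by projecting onto a closed $S$, since projection is 1-Lipschitz. Assumptions 2.1 and 2.3 force $S$ to be bounded, so all expectations below are finite.

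The true MDP $\mathcal M$ samples $z_k\sim\widehat P_k$ and rewards the increase in loss:

$$r(s,a,s')=F(s')-F(s),\qquad F(s)=\frac1K\sum_{k=1}^K\mathbb E_{z_k\sim\widehat P_k}\,\ell(s,z_k).$$

Starting from $s^0\sim\mu_0$, a policy $\pi$ therefore has the $H$-step expected return

$$\mathcal J_{\mathcal M}(\pi)=\mathbb E\big[F(s^H)-F(s^0)\big].$$

Policies may be randomized and may depend on time and history. The simulated MDP $\widetilde{\mathcal M}$ and its loss $\widetilde F$ are defined in the same way, with benign samples $\tilde z_k\sim\widetilde P$.

**Definition 2.** (Optimal values and policies) The optimal value functions of $\widetilde{\mathcal M}$ are given by $\widetilde V_H=0$ and

$$\widetilde V_t(s)=\sup_{a\in A}\mathbb E_{\tilde z}\big[\widetilde F(s')-\widetilde F(s)+\widetilde V_{t+1}(s')\big],\qquad s'=f_{\tilde z}(s,a).$$

A policy is optimal if its actions attain this supremum at every time and state. The definitions for $\mathcal M$ are analogous.

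This is the notion of optimality that the proof in [5] uses. Section 4 shows that optimality from $\mu_0$ alone would not suffice.

Finally, let $U_t:=\widetilde F+\widetilde V_t$. The recursion becomes

$$U_H=\widetilde F,\qquad U_t(s)=\sup_{a\in A}\mathbb E_{\tilde z}\,U_{t+1}\big(f_{\tilde z}(s,a)\big).\tag{1}$$

Assumptions 1–3 are in force for the rest of this section.

### 3.2 One identity: from coupled samples to total returns

We first bound the loss in return in terms of the Lipschitz constants of the $U_t$.

**Lemma 1.** *Let $\tilde\pi^\ast$ be optimal for $\widetilde{\mathcal M}$, and let $U_t$ be $C_t$-Lipschitz for $1\le t\le H$. Then every policy $\pi$ satisfies*

$$\mathcal J_{\mathcal M}(\pi)-\mathcal J_{\mathcal M}(\tilde\pi^\ast)\le2\Delta,\qquad \Delta:=\epsilon\delta\Big(L+\eta L_z\sum_{t=1}^{H}C_t\Big).$$

*Proof.* Run an arbitrary policy in the true MDP. In each epoch, draw every benign sample $z_k$ together with a companion $\tilde z_k\sim\widetilde P$ such that $\mathbb E\|z_k-\tilde z_k\|\le\delta$. The pairs are independent of each other, of the past, and of the current action. (If the infimum in Definition 1 is not attained, use $\delta'>\delta$ and let $\delta'\downarrow\delta$.)

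The real next state is $s^{t+1}=f_z(s^t,a^t)$. Let $\tilde s^{t+1}=f_{\tilde z}(s^t,a^t)$ be the simulated step from the same state and action. Only the $\epsilon K$ benign terms differ between the two models, so Assumptions 2.2 and 2.1 give

$$\mathbb E\|s^{t+1}-\tilde s^{t+1}\|\le\eta L_z\epsilon\delta,\qquad \sup_{s}|F(s)-\widetilde F(s)|\le L\epsilon\delta.\tag{2}$$

Since $U_H=\widetilde F$, we have the identity

$$F(s^H)-U_0(s^0)=\underbrace{\sum_{t=1}^{H}\big[U_t(\tilde s^t)-U_{t-1}(s^{t-1})\big]}_{X}+\underbrace{\sum_{t=1}^{H}\big[U_t(s^t)-U_t(\tilde s^t)\big]+(F-\widetilde F)(s^H)}_{Y}.$$

Condition the $t$-th term of $X$ on $(s^{t-1},a^{t-1})$. By (1), $\mathbb EX\le0$ for every policy, with equality for $\tilde\pi^\ast$. By (2), $|\mathbb EY|\le\Delta$ for every policy. The number $c=\mathbb E[U_0(s^0)-F(s^0)]$ does not depend on the policy. Hence $\mathcal J_{\mathcal M}(\pi)\le c+\Delta$ and $\mathcal J_{\mathcal M}(\tilde\pi^\ast)\ge c-\Delta$. $\square$

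### 3.3 Lipschitz constants of the shifted values

Let $\rho:=\max\{|1-\epsilon\eta\alpha|,\,|1-\epsilon\eta\beta|\}$. Throughout, $0^0=1$.

**Lemma 2.** *The function $U_t$ is $L\rho^{H-t}$-Lipschitz for $0\le t\le H$.*

*Proof.* The Jacobian of $f_z(\cdot,a)$ is the symmetric matrix $I-\frac\eta K\sum_{k=1}^{K-M}\nabla_s^2\ell(s,z_k)$. By Assumption 2.3, its eigenvalues lie in $[1-\epsilon\eta\beta,\,1-\epsilon\eta\alpha]$. Integrating along segments shows that $f_z(\cdot,a)$ is $\rho$-Lipschitz for all $z$ and $a$.

The function $U_H=\widetilde F$ is $L$-Lipschitz. Expectations and suprema preserve a common Lipschitz constant, so each step of (1) multiplies the constant by at most $\rho$. $\square$

### 3.4 The gap in expected return

We now combine the two lemmas. Inequality (4) below is Theorem 1 of [5], and (3) is the sharper form.

**Theorem 1.** *Under Assumptions 1–3, let $\pi^\ast$ be optimal for $\mathcal M$ and $\tilde\pi^\ast$ be optimal for $\widetilde{\mathcal M}$. Then*

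$$|\mathcal J_{\mathcal M}(\pi^\ast)-\mathcal J_{\mathcal M}(\tilde\pi^\ast)|\le2L\epsilon\delta\Big(1+\eta L_z\sum_{n=0}^{H-1}\rho^n\Big).\tag{3}$$

*In particular,*

$$|\mathcal J_{\mathcal M}(\pi^\ast)-\mathcal J_{\mathcal M}(\tilde\pi^\ast)|\le2H\epsilon\delta\big[(L+L_v)\eta L_z+2L\big],\tag{4}$$

*where $L_v=\sum_{n=0}^{H-1}K_F^n(L+LK_F)$ and $K_F=\epsilon\max\{|1-\eta\alpha|,|1-\eta\beta|\}$. Inequality (4) also holds when $L_v$ is any common Lipschitz constant of the optimal value functions $\widetilde V_t$.*

*Proof.* The difference is nonnegative because $\pi^\ast$ is optimal, so Lemmas 1 and 2 give (3).

For $x\in\{\alpha,\beta\}$, the inequality $\epsilon\le1$ gives

$$-K_F\le\epsilon(1-\eta x)\le1-\epsilon\eta x\le1.$$

Thus $\rho\le\max\{1,K_F\}$, and $L\rho^n\le L+LK_F^n\le L+L_v$ for $0\le n<H$. Substituting into (3) gives (4).

For the last claim, $U_t=\widetilde F+\widetilde V_t$ is $(L+L_v)$-Lipschitz, so Lemma 1 applies with $C_t=L+L_v$. $\square$

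If $0<\epsilon\eta\le2/(\alpha+\beta)$, then $\rho=1-\epsilon\eta\alpha$. Summing the series in (3) gives a bound that holds for all horizons:

$$|\mathcal J_{\mathcal M}(\pi^\ast)-\mathcal J_{\mathcal M}(\tilde\pi^\ast)|\le2L\delta\Big(\epsilon+\frac{L_z}{\alpha}\Big).$$

## 4 Examples and Comparison with the Original Statement

This section explains how our statement matches that of [5]. It is not part of the proof.

**The benign fraction.** The appendix of [5] prints $\epsilon=(K-M)/M$, but describes and uses it as the fraction $(K-M)/K$. The printed value is larger, and the right side of (4) is nondecreasing in $\epsilon$. The printed version of (4) therefore follows as well.

**Example setup.** Take $K=4$, $M=1$, $\eta=1$, $S=[-1,1]$, $Z=[0,1]$, $A=\{0,3\}$, and $\ell(s,z)=(s-z)^2/2$. Assumption 2 holds with $L=3$ and $L_z=\alpha=\beta=1$, and

$$f_z(s,a)=\frac{s+z_1+z_2+z_3-a}{4}\in S.$$

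**The contraction constant.** Lemma 4 of [5] asserts that $f_z(\cdot,a)$ has Lipschitz constant at most $\epsilon\max\{|1-\eta\alpha|,|1-\eta\beta|\}$. This is false: in the example the expression is $0$, while the constant is $1/4$. Step (a) of that proof drops the term $\frac MK(s_1-s_2)$.

Substituting the correct constant $\rho$ into the original argument weakens (4) whenever $\rho>K_F$, as happens here. In Theorem 1, $K_F$ is just the stated number, and the bound announced in [5] holds nonetheless.

The other auxiliary claim of [5], which bounds $L_v$ in terms of the actual Lipschitz constant $\lambda$ of the updates, also follows from our argument. In either MDP, the proof of Lemma 2 shows that the optimal value at time $t<H$ has Lipschitz constant at most

$$L+L\lambda^{H-t}\le\sum_{n=0}^{H-1}\lambda^n(L+L\lambda).$$

**Optimality at every state.** The proof of Lemma 3 in [5] equates the continuation value of an optimal policy with the optimal value at states generated by the other MDP. It thus relies on optimality in the sense of Definition 2. Merely maximizing the simulated return from $\mu_0$ is not enough for (4).

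To see this, take $H=2$ and $s^0=0$ in the example. Let each benign worker hold the single point $\delta\in(0,1)$, and let $\widetilde P$ and the attacker's data be concentrated at $0$. Consider the policy that plays $3$ at the states $0$ and $-3/4$, and plays $0$ elsewhere. The reachable final states in the simulator are $0$, $-3/16$, $-3/4$, and $-15/16$. The policy reaches the last of these, so it maximizes the simulated return.

In the true MDP, it first moves to $-3(1-\delta)/4$, then plays $0$ and ends at $(-3+15\delta)/16$. Playing $3$ twice ends at $(-15+15\delta)/16$. As $\delta\to0$, the difference between these two returns tends to $27/64$, while the right side of (4) tends to $0$.
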